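# When Does Kernel Bayes' Rule See the Prior? A Staircase in High-Dimensional Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit of the posterior mean computed by kernel Bayes' rule (KBR) is determined for centered linear Gaussian models of growing dimension $d$. The kernels are Gaussian with bandwidth $\sqrt d$, and the second regularization is set at the scale of the linear functions. Suppose there are $n=d^a$ samples and the first regularization is small. For $1<a<2$, the prior only rescales the regularization. For $2j<a<2j+2$ with $j\ge1$, under a nondegeneracy condition, KBR uses Taylor polynomials of degree $j$ to extrapolate from the training distribution to the prior. The estimate can have the wrong sign. With suitable regularization, however, it is consistent from $j=1$ on if the prior preserves the total variances of state and observation. For one such model, we show that no weights inserted into KBR succeed with $o(d^2/\log d)$ samples. Nonnegative weights, with regularization at least of order $1/d$ relative to their total mass, need exponentially many.

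## 1 Introduction

Kernel means allow probabilistic inference to be carried out on samples, without estimating densities. Kernel Bayes' rule, introduced by Fukumizu, Song and Gretton [1], computes a posterior in this way in two stages. It first reweights a training sample of states and observations so that the states imitate the prior. It then regresses states on observations using these weights. The weights may be negative, so the regression uses a squared form of Tikhonov regularization.

One motivation for the method is its behavior in high dimension. The first experiment of [1] uses a Gaussian model of dimension up to 64, a training sample of size 200, and a prior with half the covariance of the training marginal. In high dimension these two distributions live on different thin shells, and essentially no training state looks like a draw from the prior. How many samples does KBR need before it responds to such a prior, and what does it compute once it does?

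We answer this question for centered linear Gaussian models, with the second regularization at the scale of the linear functions. The output is described by a staircase with steps at $d^2,d^4,d^6,\dots$ samples, and we give an explicit formula on each nondegenerate stair (Theorem 1). The signed weights estimate derivatives across the training shell, and KBR continues the resulting Taylor polynomial to the prior. We then exhibit a model in which KBR is consistent just beyond $d^2$ samples. In this model no other weights or observation kernel improve the exponent, and comparably regularized nonnegative weights fail at every subexponential sample size (Theorem 3).

Existing rates for KBR [1], for its truncated version [3], and for the related problem of target shift [4] concern fixed distributions. Those of [1, 3] assume that the ratio of prior to training density lies in the RKHS. In the experiment above, its norm would be at least $2^{d/2}$. Truncating the weights at zero has been advocated for stability [2, 3], and our results identify a high-dimensional cost of doing so. Johno et al. [5] noted that KBR loses the prior when the second regularization vanishes at fixed sample size. The effect found here arises in the first stage and persists under positive regularization.

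Kernel regression is known to learn one polynomial degree for each power of $d$ [6, 7]. That theory gives a single threshold, $n\approx d$, for a linear target such as ours, whereas KBR has infinitely many. The exponential cost of importance sampling is well understood [8, 9], as is the ability of negative weights and of polynomial fits to extrapolate [10, 11]. Our lower bounds differ from those for importance sampling in that they hold for weights chosen by an oracle, and after the regression stage. To our knowledge, no high-dimensional limit of KBR has been obtained before.

## 2 High-dimensional limit of kernel Bayes' rule

### 2.1 Kernel Bayes' rule

We first recall the estimator. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample with Gram matrices $G_X$ and $G_Y$. Let $\widehat m_\Pi$ estimate the kernel mean $m_\Pi$ of the prior $\Pi$. The first stage computes
$$\widehat\mu=(G_X+n\varepsilon I)^{-1}\big(\widehat m_\Pi(X_i)\big)_{i=1}^n. \tag{1}$$
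For a weight vector $\mu$, put $\Lambda=\mathrm{Diag}(\mu)$ and $\mathbf k_Y(y)=(k_{\mathcal Y}(Y_i,y))_i$. The second stage computes
$$w(y)=\Lambda G_Y\big((\Lambda G_Y)^2+\lambda^2I\big)^{-1}\Lambda\,\mathbf k_Y(y). \tag{2}$$
KBR takes $\mu=\widehat\mu$ and estimates the posterior mean by $\widehat x(y)=\sum_iw_i(y)X_i$. The constant $\lambda^2$ is called $\delta_n$ in [1]. We normalize (1) as in [5]; an extra factor $n$ would only rescale $\lambda$.

The truncated rule of [2, 3] takes $\mu_i=\max(\widehat\mu_i,0)$ and uses ordinary ridge regression,
$$w(y)=(\Lambda G_Y+\lambda I)^{-1}\Lambda\,\mathbf k_Y(y). \tag{3}$$

Let $\psi$ be a feature map of $k_{\mathcal Y}$, and set $\widehat B=\sum_i\mu_iX_i\otimes\psi(Y_i)$ and $\widehat C=\sum_i\mu_i\psi(Y_i)\otimes\psi(Y_i)$. Both estimators have the form
$$\widehat x(y)=\mathrm{Re}\,\widehat B(\widehat C-z)^{-1}\psi(y), \tag{4}$$
with $z=\mathrm i\lambda$ for (2) and $z=-\lambda$ for (3).

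### 2.2 The staircase

Unless stated otherwise, both kernels are $\exp(-|x-x'|^2/2d)$. This bandwidth has the order given by the median heuristic, and other constant multiples can be absorbed by rescaling $X$ and $Y$. We write $D(x)=\exp(-|x|^2/2d)$. All limits are taken as $d\to\infty$, with a constant $K$ fixed.

**(A1)** The training state is $X\sim N(0,\Sigma_0)$ on $\mathbb R^d$, and the prior is $\Pi=N(0,\Sigma_1)$. The observation is $Y=AX+\xi\in\mathbb R^p$, with $p\le d$ and independent $\xi\sim N(0,\Omega)$. The operator norms of $\Sigma_0,\Sigma_0^{-1},\Sigma_1,A,\Omega$ are at most $K$.

**(A2)** We have $n\le d^K$, $\varepsilon\ge0$, and $N:=\min\{n,1/\varepsilon\}=d^{a+o(1)}$, where $a>1$ is not an even integer. The estimate $\widehat m_\Pi$ is independent of the training sample and has RKHS error $O_p(N^{-1/2})$.

**(A3)** We have $\lambda=\tau/d$ with $\tau=d^{o(1)}$.

The empirical kernel mean of $n$ prior draws is an admissible $\widehat m_\Pi$. In (A3), $1/d$ is the order of the kernel eigenvalues of the linear functions, among which the true posterior mean lies. Constant $\tau$ and $\tau=1/\log d$ are both allowed.

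For $b=0,1$, let $\Gamma_b=A\Sigma_bA^T+\Omega$, $s_b=\mathrm{Tr}\,\Sigma_b/d$ and $v_b=\mathrm{Tr}\,\Gamma_b/d$. For $\kappa=1,2$, put
$$u_\kappa=\tfrac12(s_1-s_0)-\tfrac\kappa2(v_1-v_0),\qquad \rho_\kappa=e^{(s_0-s_1-\kappa v_0)/2}.$$
Let $e_j(u)=\sum_{l=0}^ju^l/l!$, with $e_{-1}=0$, and define
$$W_j=\rho_1\Big(e_{j-1}(u_1)\Sigma_1+\frac{u_1^j}{j!}\Sigma_0\Big)A^T,\qquad T_j=\rho_2\Big(e_{j-1}(u_2)\Gamma_1+\frac{u_2^j}{j!}\Gamma_0\Big). \tag{5}$$

These matrices are Taylor extrapolations. Join the training marginal to the prior by $\Sigma_\theta=(1-\theta)\Sigma_0+\theta\Sigma_1$, and define $\Gamma_\theta,s_\theta,v_\theta$ accordingly. Expand
$$e^{(s_\theta-s_1-v_\theta)/2}\,\Sigma_\theta A^T\qquad\text{and}\qquad e^{(s_\theta-s_1)/2-v_\theta}\,\Gamma_\theta$$
to degree $j$ at $\theta=0$. Evaluating the expansions at $\theta=1$ gives $W_j$ and $T_j$.

Errors are measured by $\|f\|_*^2=d^{-1}E_y|f(y)|^2$, for an independent test point $y\sim N(0,\Gamma_*)$ whose covariance has bounded operator norm.

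**Theorem 1.** *Assume (A1)–(A3). Let $j=\lfloor a/2\rfloor$, and let $\eta$ be the distance from $a$ to $\{1,2,4,6,\dots\}$. Suppose that $|e_j(u_2)|$ is bounded away from zero, which is automatic for even $j$. Define*
$$x_j(y)=D(y)\,W_jT_j(T_j^2+\tau^2I)^{-1}y.$$
*Then, for every $\gamma>0$, the KBR estimate satisfies*
$$\|\widehat x-x_j\|_*^2=O_p(d^{-\eta+\gamma}).$$

The proof is in Supplement B. The matrix $T_j$ need not be positive semidefinite. For $j=0$, the prior occurs in (5) only through the common factor $e^{-s_1/2}$, which is equivalent to a change of $\tau$.

### 2.3 Consistency of the KBR estimator

We now compare the limit with the true posterior mean $x^*(y)=\Sigma_1A^T\Gamma_1^{-1}y$.

**Corollary 2.** *Assume (A1)–(A3), $\Omega\succeq I/K$, $\Gamma_*=\Gamma_1$ and $\tau\to0$.*

*(i) If $a<2$, then $\widehat x$ is within $o_p(1)$ in $\|\cdot\|_*$ of $e^{(v_0-v_1)/2}\Sigma_0A^T\Gamma_0^{-1}y$, a multiple of the posterior mean under the training marginal.*

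*(ii) If $a>2$, $s_0=s_1$ and $v_0=v_1$, then $\|\widehat x-x^*\|_*\to0$ in probability.*

*(iii) There are $C$ and $j_0$, depending only on $K$, such that $\|\widehat x-x^*\|_*\le C^j/j!+o_p(1)$ whenever $j=\lfloor a/2\rfloor\ge j_0$.*

*Proof.* We have $D(y)\to e^{-v_1/2}$ in $L^4$. Part (i) follows from $\rho_1/\rho_2=e^{v_0/2}$. In (ii), $u_1=u_2=0$, so $W_j=e^{-v_1/2}\Sigma_1A^T$, $T_j=e^{-v_1}\Gamma_1$ and $e_j(u_2)=1$. In general the $u_\kappa$ are bounded, so these two matrix identities hold up to $O(C^j/j!)$ in operator norm. Also $e_j(u_2)\ge e^{u_2}/2$ for large $j$. This gives (iii). ∎

## 3 Bayesian inference with other weights

It is natural to ask whether a better first stage could lower the threshold $d^2$, or avoid negative weights. We study this in a model where part of the state can be inferred only through the prior.

Let $d=2p$ and $X=(U,V)\in\mathbb R^p\times\mathbb R^p$, with
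$$\Sigma_0=I,\qquad \Sigma_1=\begin{pmatrix}I&I/2\\ I/2&I\end{pmatrix},\qquad Y=U+\xi,\quad \xi\sim N(0,I). \tag{6}$$
The observation has law $N(0,2I)$ under both the training distribution and the prior. Under the prior, $E[V\mid Y=y]=y/4$. For $\widehat v(y)=\sum_iw_i(y)V_i$, define the relative error
$$\mathcal E=\frac{E_y|\widehat v(y)-y/4|^2}{E_y|y/4|^2},\qquad y\sim N(0,2I).$$
Ignoring the prior and returning zero gives $\mathcal E=1$.

**Theorem 3.** *In model (6), $\inf_{\mu,\lambda}\mathcal E\ge1-o_p(1)$ in each of the following cases.*

*(i) $n\log d=o(d^2)$. The rule is (2), the infimum is over all $\mu\in\mathbb R^n$ and $\lambda>0$, and $k_{\mathcal Y}$ is any given bounded measurable positive definite kernel, which may depend on $d$.*

*(ii) $0<\tau\le1$ and $\log(nd)=o(\tau^2d)$. The rule is (2) or (3) with the Gaussian kernel, and the infimum is over $\mu\ge0$ and positive $\lambda\ge(\tau/d)\sum_i\mu_i$.*

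*(iii) $n\le d^K$ and $d^2\lambda_0/\log d\to\infty$. The rule is (3) with the Gaussian kernel, and the infimum is over $\mu\ge0$ and positive $\lambda\ge\lambda_0\sum_i\mu_i$.*

The proof is in Supplement C. The infimum is taken after the sample is drawn, so the weights may depend on all the data and on the true posterior.

Model (6) satisfies Corollary 2(ii), so part (i) shows that the exponent 2 attained by KBR is optimal for formula (2). With constant $\tau$, part (ii) excludes every subexponential sample size. Part (iii) permits weaker regularization, and yields a direct comparison of the two published algorithms.

**Corollary 4.** *In model (6), assume (A2) and (A3) with $2<a<4$ and $\tau\to0$. Then KBR has $\mathcal E=o_p(1)$. The truncated rule, with the same data, kernels, $\varepsilon$ and $\lambda$, has $\mathcal E\ge1-o_p(1)$.*

*Proof.* The first claim is Corollary 2(ii). Lemma 5 below, with $j=1$, gives
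$$\sum_i\max(\widehat\mu_i,0)\le\sqrt n\,|\widehat\mu|=O_p(d^{1-\eta/3}).$$
Hence Theorem 3(iii) applies with $\lambda_0=d^{-2+\eta/4}$. ∎

These lower bounds concern estimators of the forms (2) and (3), and are not information-theoretic. A user who knows that the model is Gaussian can fit it from $n\gg d$ training and prior samples.

## 4 Examples

We evaluate Theorem 1 with $p=d$, $\Sigma_0=\Omega=I$, $\Gamma_*=\Gamma_1$ and $\tau\to0$, in two cases where $A$ and $\Sigma_1$ are scalar. The limit is $y\mapsto g_jy$. The table gives $g_j$ as calculated from (5); no simulation is involved.

| Range of $a$ | $(1,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ | True gain |
|---|---|---|---|---|---|---|
| $A=I,\ \Sigma_1=I/2$ | 0.6420 | 0.3210 | 0.3314 | 0.3332 | 0.3333 | $1/3$ |
| $A=2I,\ \Sigma_1=3I/2$ | 0.1472 | −0.3153 | 0.2007 | 0.5332 | 0.4431 | $3/7$ |

### 4.1 Halving the covariance

The first row uses the change of prior made in [1]. Here $u_1=0$ and $u_2=1/4$. For $j\ge1$,
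$$g_j=\Big(3+2e^{-1/4}\,\vartheta_j\,\frac{4^{-j}}{j!}\Big)^{-1},\qquad \vartheta_j=2-\frac32\sum_{l\ge0}\frac{4^{-l}j!}{(j+l)!}\in\Big[\frac27,\frac12\Big].$$
Thus $1/3-g_j$ is positive and of order $4^{-j}/j!$. A nonvanishing $\tau$ only shrinks the gain further. Under (A3), KBR is therefore inconsistent on every stair $j\ge1$, and the factorial decay in Corollary 2(iii) cannot be improved.

### 4.2 A posterior mean with the wrong sign

In the second row, $u_1=-3/4$ and $u_2=-7/4$. The matrix $T_1$ is negative definite, and $g_1=-6/(7e)$. For every $2<a<4$, the estimate points in the direction opposite to the true posterior mean. It is worse than the estimate obtained with $1<a<2$.

## 5 Conclusion

In high-dimensional Gaussian models, under the scaling (A1)–(A3), KBR reaches a distant prior by Taylor extrapolation, and each additional order costs a factor $d^2$ in sample size. Negative weights carry out this extrapolation, and truncating them can turn a consistent estimator into one no better than zero. We have not determined the transitions at even $a$, the effect of shifting the prior mean, or the behavior of nonnegative weights under regularization weaker than in Theorem 3.

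# Supplementary material

## A Preliminaries

We use $|\cdot|$ for Euclidean, Frobenius and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\mathcal H}$ for the RKHS norm. We write $Z\prec\zeta$ if $Z=O_p(d^\gamma\zeta)$ for every $\gamma>0$. Constants $c,C>0$ do not depend on $d$.

**Features.** The Gaussian kernel has the feature map $\phi=\bigoplus_{k\ge0}\phi_k$, where $\phi_k(x)=D(x)x^{\otimes k}/\sqrt{k!\,d^k}$. We use the same map $\psi=\bigoplus_k\psi_k$ for observations. For every tensor $\theta$ of order $k$,
$$\|D\,\langle\theta,x^{\otimes k}\rangle\|_{\mathcal H}^2\le k!\,d^k|\theta|^2. \tag{7}$$

**Gram matrices.** Let $n\le d^K$. By Gaussian concentration and a union bound, with probability tending to one, all $|X_i|^2/d$ lie in $[c,C]$ and all $|Y_i|^2/d$ are at most $C$. Likewise $\max_{i\ne i'}|X_i^TX_{i'}|/d\prec d^{-1/2}$, and the same holds for $Y$.

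Fix an integer $k_0>2K$. The Gram matrices of the $\phi_{k_0}(X_i)$ and of the $\psi_{>k_0}(Y_i)$ then have absolute off-diagonal row sums that are uniformly $o_p(1)$. By Gershgorin's theorem, with probability tending to one,
$$G_X\succeq cI,\qquad \big\|\mathrm{Gram}\big(\psi_{>k_0}(Y_i)\big)\big\|\le2. \tag{8}$$
This is the self-regularization familiar from [6, 7].

**Test covariance.** Let $y\sim N(0,\Gamma_*)$ with $\|\Gamma_*\|\le C$, and put $C_+=E[\psi_{\ge1}(y)\otimes\psi_{\ge1}(y)]$. Then
$$\|C_+\|=O(1/d). \tag{9}$$
Indeed, the diagonal block of degree one has norm at most $C/d$. Let $y'$ be an independent copy of $y$. Since $D(y')^2|y'|^{2k}\le k!\,d^k$, the diagonal block of degree $k$ has squared Hilbert–Schmidt norm
$$\frac{E[D(y)^2D(y')^2(y^Ty')^{2k}]}{k!^2d^{2k}}\le\frac{(2k-1)!!\,C^k}{k!\,d^k}\le(2C/d)^k.$$
The norm of a positive block operator is at most the sum of the norms of its diagonal blocks, which proves (9).

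## B Proof of Theorem 1

Put $J=d^j/N+d^{-j-1}$. The definition of $\eta$ gives $0<\eta\le1$ and
$$J\prec d^{-j-\eta},\qquad NJ\prec d^{j+1-\eta}. \tag{10}$$
We first bound the size of the weights and their error in matching the prior. These bounds alone determine all the moments used by the second stage.

**Lemma 5.** *Under (A1) and (A2),*
$$\Big\|\sum_i\widehat\mu_i\phi(X_i)-m_\Pi\Big\|_{\mathcal H}^2\prec J,\qquad n|\widehat\mu|^2\prec NJ,\qquad |\widehat\mu|^2\prec d^{-1-\eta}.$$

*Proof.* We compare $\widehat\mu$ with weights obtained from a variant of the low-degree likelihood ratio [12]. For $b=0,1$, let
$$\Sigma_b'=\Sigma_b(I+\Sigma_b/d)^{-1},\qquad c_b=\det(I+\Sigma_b/d)^{-1/2},\qquad q_b(x)=\frac{x^T\Sigma_b'x}{2d^2}.$$
Then $D\cdot N(0,\Sigma_b)=c_bN(0,\Sigma_b')$ as measures, and $e^{-K/2}\le c_b\le1$. The kernel mean of $N(0,\Sigma_b)$ is $c_bDe^{q_b}$.

Let $q=q_1-q_0$, let $f$ be the density of $N(0,\Sigma_0')$, and let $\mathcal L=\frac12\mathrm{Tr}[(\Sigma_1'-\Sigma_0')\nabla^2]$. Define
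$$r=\frac{c_1}{c_0}\sum_{l=0}^j\frac{\mathcal L^lf}{l!\,f}.$$
The function $\mathcal L^lf/f$ is a Hermite polynomial of degree $2l$. Its squared $L^2(f)$ norm is at most
$$(2l)!\,\big|\Sigma_0'^{-1/2}(\Sigma_1'-\Sigma_0')\Sigma_0'^{-1/2}/2\big|^{2l}=O(d^l).$$
Gaussian hypercontractivity gives $\|r\|_{L^4(f)}\le3^j\|r\|_{L^2(f)}$, and $\int D^{-2}f=O(1)$. By Cauchy–Schwarz,
$$E\,r(X)^2=c_0\int r^2D^{-1}f=O(d^j).$$

Integration by parts gives $E[r(X)\phi(X)]=c_1De^{q_0}e_j(q)$ as a function in $\mathcal H$. Therefore
$$m_\Pi-E[r(X)\phi(X)]=c_1D\sum_{l>j}\sum_{l'\ge0}\frac{q^lq_0^{l'}}{l!\,l'!}.$$
The coefficient matrices of $q$ and $q_0$ have Frobenius norm at most $Kd^{-3/2}$. Group the terms by $h=l+l'$, and use (7) and $\sqrt{(2h)!}\le2^hh!$. The RKHS norm of the difference is at most
$$\sum_{h>j}(4K/\sqrt d)^h=O(d^{-(j+1)/2}).$$

The vector $\widehat\mu$ minimizes
$$\mathcal J(\mu)=\Big\|\sum_i\mu_i\phi(X_i)-\widehat m_\Pi\Big\|_{\mathcal H}^2+n\varepsilon|\mu|^2.$$
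For $\mu_i^0=r(X_i)/n$, both $E|\mu^0|^2$ and the variance of $\sum_i\mu_i^0\phi(X_i)$ are $O(d^j/n)$. Hence $\mathcal J(\widehat\mu)\le\mathcal J(\mu^0)=O_p(J)$, which proves the first claim. Moreover,
$$(\mu^0-\widehat\mu)^T(G_X+n\varepsilon I)(\mu^0-\widehat\mu)=\mathcal J(\mu^0)-\mathcal J(\widehat\mu).$$
By (8), $G_X+n\varepsilon I\succeq c(n/N)I$, which proves the second claim. For $j\ge1$, the third follows from (10).

For $j=0$, let $\bar q=E\,q(X)$ and $\beta=c_1e^{\bar q}/c_0=O(1)$. Write
$$\widehat m_\Pi=\frac\beta n\sum_i\phi(X_i)+c_1De^{q_0}(e^q-e^{\bar q})+g.$$
Here $g$ consists of the estimation errors of the two kernel means, so $\|g\|_{\mathcal H}^2\prec1/N$. The middle term is $\prec d^{-3/2}$ uniformly over the sample, by concentration of $q(X_i)$.

Insert the three terms into (1). The first contributes squared norm at most $\beta^2/n$. The second contributes $\prec(N/n)^2nd^{-3}\le N/d^3$. With $\mathbf g=(g(X_i))_i$, the third contributes at most $C\mathbf g^TG_X^{-1}\mathbf g\le C\|g\|_{\mathcal H}^2$. Thus $|\widehat\mu|^2\prec1/N+N/d^3\prec d^{-1-\eta}$. ∎

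**Lemma 6.** *Let $M$ be a deterministic symmetric matrix with $\|M\|\le C$. Put*
$$t(x)=\frac{x^TMx-\mathrm{Tr}\,M\Sigma_0}{d},\qquad \bar t=\frac{\mathrm{Tr}\,M(\Sigma_1-\Sigma_0)}{d},\qquad S_k=\sum_i\widehat\mu_iD(X_i)e^{t(X_i)}X_i^{\otimes k}.$$
*Then*
$$\big|S_0-e^{-s_1/2}e_j(\bar t)\big|^2\prec d^{-\eta},\qquad |S_1|^2\prec1,$$
$$\Big|S_2-e^{-s_1/2}\Big(e_{j-1}(\bar t)\Sigma_1+\frac{\bar t^{\,j}}{j!}\Sigma_0\Big)\Big|^2\prec d^{1-\eta},$$
*and $|S_k|^2\prec d^{k-1-\eta}$ for each fixed $k\ge3$.*

*Proof.* Write $\langle F\rangle=\sum_i\widehat\mu_iD(X_i)F(X_i)$. Let $h_2(x)=xx^T-\Sigma_0$, and let $h_k(x)=x^{\otimes k}$ for $k\ne2$. We expand $e^t$ in powers of $t$, using one estimate for the low powers and another for the remainder.

*Low powers.* Since $|M|^2=O(d)$, (7) shows that $Dt^l\langle\theta,h_k\rangle$ has squared RKHS norm $O(d^{l+k})|\theta|^2$. By Lemma 5,
$$\big|\langle t^lh_k\rangle-E_\Pi[Dt^lh_k]\big|^2\prec Jd^{l+k}. \tag{11}$$

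*Remainders.* The operator $E[h_k(X)\otimes h_k(X)]$ has norm $O(1)$ for $k\le2$. For $k\ge3$, Wick's formula bounds its norm by $O(d^{\lfloor k/2\rfloor})\le O(d^{k-2})$. Indeed, each of the two copies of $X^{\otimes k}$ has at most $\lfloor k/2\rfloor$ internal pairings, and each such pairing costs a factor $|\Sigma_0|=O(\sqrt d)$.

For independent positive semidefinite $m\times m$ matrices $Z_i$, one has [13]
$$E\Big\|\sum_iZ_i\Big\|\le2\Big\|\sum_iEZ_i\Big\|+C\log(2m)\,E\max_i\|Z_i\|.$$
It follows that $\|\sum_ih_k(X_i)\otimes h_k(X_i)\|\prec nd^{(k-2)_+}+d^k$. Also $\max_i|t(X_i)|\prec d^{-1/2}$. Thus, for $\alpha=t^l$ or $\alpha=e^t-e_{l-1}(t)$, Lemma 5 and $d\prec n$ give
$$|\langle\alpha h_k\rangle|^2\prec\begin{cases}d^{-l}NJ,&k\le1,\\ d^{-l}NJ\,d^{k-2}+d^{k-1-\eta},&k\ge2.\end{cases} \tag{12}$$

*Prior expectations.* In $L^2(\Pi)$ we have $Dt^l=e^{-s_1/2}\bar t^{\,l}+O(d^{-1/2})$. By symmetry, $E_\Pi[Dt^lh_1]=0$. Cauchy–Schwarz and the second-moment bounds above, applied under $\Pi$, give
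$$\big|E_\Pi[Dt^lh_2]-e^{-s_1/2}\bar t^{\,l}(\Sigma_1-\Sigma_0)\big|=O(1),\qquad |E_\Pi[Dt^lh_k]|^2=O(d^{k-2})\quad(k\ge3).$$

*Combining the estimates.* For $k=0$, apply (11) to the powers $l\le j$ and (12) to the remainder of order $j+1$. By (10), the squared error is $\prec d^{-\eta}$.

For $k\ge2$, apply (11) to $l\le j-1$ and (12) to the remainder of order $j$. The squared error is $\prec d^{k-1-\eta}$. For $k=2$, finish with $S_2=\langle e^th_2\rangle+S_0\Sigma_0$.

For $k=1$, the powers $l\le j-1$ and the remainder of order $j+1$ have squared norm $\prec d^{-\eta}$. For the remaining power, take the better of (11) and (12):
$$|\langle t^jh_1\rangle|^2\prec(d^j/N+d^{-j-1})\min\{d^{j+1},Nd^{-j}\}\le2.\qquad∎$$

**Lemma 7.** *Let $Z_i=(X_i,Y_i)$, and let $\Xi_b$ be the covariance of $(X,Y)$ when $X\sim N(0,\Sigma_b)$. For $\kappa=1,2$, the tensors*
$$\widetilde S_k=\sum_i\widehat\mu_iD(Y_i)^\kappa Z_i^{\otimes k}$$
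*satisfy the conclusions of Lemma 6, with $e^{-s_1/2},\bar t,\Sigma_b$ replaced by $\rho_\kappa,u_\kappa,\Xi_b$.*

*Proof.* Condition on the states and on $\widehat m_\Pi$. The weights are then fixed and the summands are independent. The conditional variance of $\widetilde S_k$ is $\prec|\widehat\mu|^2d^k\prec d^{k-1-\eta}$, so it suffices to study the conditional mean.

Put $\Theta=(I+\kappa\Omega/d)^{-1}$. Completing the square gives
$$D^\kappa\cdot N(Ax,\Omega)=(\det\Theta)^{1/2}e^{-\kappa x^TA^T\Theta Ax/2d}\,N(\Theta Ax,\Theta\Omega).$$
Take $M=(I-\kappa A^T\Theta A)/2$ in Lemma 6. The scalar factor above is $\beta D(x)e^{t(x)}$, with a constant $\beta=e^{(s_0-\kappa v_0)/2}+O(1/d)$. Also $\bar t=u_\kappa+O(1/d)$.

Under the Gaussian law on the right, $(x,Y)$ has mean $\Phi x=(x,\Theta Ax)$ and covariance $\Psi=\mathrm{Diag}(0,\Theta\Omega)$. The conditional means for $k=0,1,2$ are therefore
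$$\beta S_0,\qquad \beta\Phi S_1,\qquad \beta(\Phi S_2\Phi^T+S_0\Psi).$$
Since $\|\Phi\Sigma_b\Phi^T+\Psi-\Xi_b\|=O(1/d)$, these cases follow from Lemma 6.

For $k\ge3$, Wick's formula expresses the conditional mean as a bounded number of index permutations of $\beta(\Phi^{\otimes(k-2l)}S_{k-2l})\otimes\Psi^{\otimes l}$. Such a term has squared norm $O(d^l|S_{k-2l}|^2)$. This is $\prec d^{k-1-\eta}$ if $l=0$, and $\prec d^{k-1-l}$ if $0<2l<k$. If $2l=k$, it is $\prec d^{k/2}\le d^{k-2}$. ∎

**Proof of Theorem 1.** Let $z=\mathrm i\tau/d$ and $R=(\widehat C-z)^{-1}$. Since $\widehat C$ is self-adjoint, $\|R\|\le d/\tau\prec d$, whatever the signs of the weights. Let $\omega$ be the unit vector of degree zero. Let $P_1$ and $P_+$ be the projections onto degree one and onto all positive degrees.

Set $F_0=W_j(T_j-\mathrm i\tau)^{-1}$ and $F=\sqrt d\,F_0P_1$. Then $\|F_0\|\prec1$ and $\mathrm{Re}\,F\psi(y)=x_j(y)$. Define the residual
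$$\Delta=\widehat B-F(\widehat C-z)=\sum_i\widehat\mu_i\big(X_i-D(Y_i)F_0Y_i\big)\otimes\psi(Y_i)+zF.$$
By (4), $\widehat x(y)-x_j(y)=\mathrm{Re}\,\Delta R\psi(y)$.

*Step 1: the residual.* The degree-one block of $\Delta$ is
$$d^{-1/2}\Big[\sum_i\widehat\mu_iD(Y_i)X_iY_i^T-F_0\Big(\sum_i\widehat\mu_iD(Y_i)^2Y_iY_i^T-\mathrm i\tau\Big)\Big].$$
By Lemma 7, the two sums equal $W_j$ and $T_j$ up to squared error $\prec d^{1-\eta}$. The main terms cancel, so this block has squared norm $\prec d^{-\eta}$.

A block of degree $2\le k\le k_0$ is built from subtensors of $\widetilde S_{k+1}$, divided by $\sqrt{k!\,d^k}$. Its squared norm is also $\prec d^{-\eta}$. By (8), all higher blocks together contribute $\prec d|\widehat\mu|^2\prec d^{-\eta}$. The degree-zero block is controlled by $\widetilde S_1$. Thus
$$|\Delta P_+|^2\prec d^{-\eta},\qquad |\Delta\omega|\prec1. \tag{13}$$

*Step 2: the degree-zero direction.* Write $\widehat C\omega=\widehat c\,\omega+\widehat b$ with $\widehat b\perp\omega$. Lemma 7 gives $\widehat c=\rho_2e_j(u_2)+o_p(1)$, so $|\widehat c-z|^{-1}=O_p(1)$.

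For $1\le k\le k_0$, the degree-$k$ part of $\widehat b$ has squared norm at most $d^{-k}|\widetilde S_k|^2\prec1/d$. By (8), the rest has squared norm at most $2|\widehat\mu|^2$. Hence $|\widehat b|^2\prec1/d$.

Now
$$R\omega=\frac{\omega-R\widehat b}{\widehat c-z},\qquad \omega^TR\omega=\frac{1-\widehat b^TR\omega}{\widehat c-z},$$
where the second identity uses $R^T=R$. It follows that
$$|R\omega|^2\prec d,\qquad |\omega^TR\omega|\prec1. \tag{14}$$

*Step 3: the test error.* Since $\psi(y)=D(y)\omega+\psi_{\ge1}(y)$, the bounds (9), (13) and (14) give
$$E_y|\Delta P_+R\psi(y)|^2\le2|\Delta P_+|^2\big(|R\omega|^2+\|R\|^2\|C_+\|\big)\prec d^{1-\eta},$$
$$E_y|\omega^TR\psi(y)|^2\le2|\omega^TR\omega|^2+2|R\omega|^2\|C_+\|\prec1.$$
Finally, $\Delta R\psi=\Delta P_+R\psi+(\Delta\omega)\,\omega^TR\psi$. Dividing by $d$ yields $\|\widehat x-x_j\|_*^2\prec d^{-\eta}$. ∎

## C Proof of Theorem 3

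Associate with an estimator the $p\times p$ matrix $H=2E_y[\widehat v(y)y^T]$. The $L^2$ projection of $\widehat v$ onto the linear functions is $Hy/4$, so
$$\mathcal E\ge|H-I|^2/p. \tag{15}$$
Let $\mathcal S$ be the random set of matrices obtained from all admissible $(\mu,\lambda)$.

**Lemma 8.** *Suppose that for every $\gamma\in(0,1)$, with probability tending to one, $\mathcal S\cap\{|H|\le2\sqrt p\}$ can be covered by $e^{o(p^2)}$ balls of radius $\gamma\sqrt p$. Then $\inf\mathcal E\ge1-o_p(1)$.*

*Proof.* Let $O$ be an independent Haar element of $SO(p)$. Replacing every $V_i$ by $OV_i$ preserves the law of the training sample and changes $\mathcal S$ into $O\mathcal S$. It therefore suffices to bound the distance from $I$ to $O\mathcal S$. Matrices of norm greater than $2\sqrt p$ are at distance at least $\sqrt p$.

For fixed $H\ne0$,
$$|OH-I|^2\ge p-(\mathrm{Tr}\,OH)^2/|H|^2.$$
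The function $O\mapsto\mathrm{Tr}(OH)/|H|$ is centered and 1-Lipschitz. Such a function on $SO(p)$ exceeds $t$ in absolute value with probability at most $2e^{-cpt^2}$ [14].

Condition on the sample, take $t=\gamma\sqrt p$, and apply a union bound over the centers of the cover. With probability tending to one, the distance is at least $(\sqrt{1-\gamma^2}-\gamma)\sqrt p$. Since $\gamma$ is arbitrary, (15) gives the claim. ∎

**Proof of (i).** The entries of $H$ are rational functions of the $n+1$ variables $(\mu,\lambda^2)$, with numerator and denominator of degree at most $2n$. Their common denominator $\det((\Lambda G_Y)^2+\lambda^2I)$ is positive, because $\Lambda G_Y$ has real eigenvalues.

Compare each entry with every multiple of $1/p$ in $[-3\sqrt p,3\sqrt p]$. The outcomes are the signs of $M\asymp p^{7/2}$ polynomials of degree at most $2n$. Two matrices of norm at most $3\sqrt p$ with the same outcomes are within Frobenius distance 1.

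Warren's theorem [15] states that $M\ge m$ polynomials of degree at most $k$ in $m$ real variables have at most $(8ekM/m)^m$ sign patterns, zeros included. Hence $\mathcal S\cap\{|H|\le3\sqrt p\}$ is covered by $e^{O(n\log p)}$ unit balls, and Lemma 8 applies. ∎

The same count holds for rule (3) with $\mu\ge0$, whose denominator $\det(\Lambda G_Y+\lambda I)$ is positive.

**Proof of (ii).** We show that nonnegative weights can be replaced by weights on few points, using Maurey's sampling argument [16]. The case $\mu=0$ gives $\mathcal E=1$. Otherwise, joint rescaling of $\mu$ and $\lambda$ lets us assume $\sum_i\mu_i=1$ and $\lambda\ge\tau/d$. Since $\log n=o(d)$, we may also assume $\max_i|V_i|^2\le2p$.

Redefine $\widehat B=\sum_i\mu_iV_i\otimes\psi(Y_i)$, and put $F=\widehat B(\widehat C-z)^{-1}$ and $L=E_y[\psi(y)\otimes y]$. Then $H=2\,\mathrm{Re}\,FL$. The degree-zero part of $L$ vanishes by symmetry, so (9) and Cauchy–Schwarz give
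$$\|L\|^2=O(1/d),\qquad |L|^2\le p\|L\|^2=O(1). \tag{16}$$

Let $r_i=V_i-F\psi(Y_i)$. The array $(\sqrt{\mu_i}\,r_i)_i$ is obtained from $(\sqrt{\mu_i}\,V_i)_i$ by applying
$$-z(\Lambda^{1/2}G_Y\Lambda^{1/2}-z)^{-1}.$$
This matrix is a contraction for both values of $z$, so $\sum_i\mu_i|r_i|^2\le2p$.

Draw $m$ indices independently from $\mu$, and let $\widetilde\mu$ be their empirical distribution. Define $\widetilde B,\widetilde C,\widetilde H$ from $\widetilde\mu$ and the same $\lambda$. Since $\widehat B-F\widehat C=-zF$,
$$\widetilde B(\widetilde C-z)^{-1}-F=\Big[\sum_i(\widetilde\mu_i-\mu_i)\,r_i\otimes\psi(Y_i)\Big](\widetilde C-z)^{-1}.$$
The bracket has expected squared Hilbert–Schmidt norm at most $2p/m$. Some draw therefore satisfies
$$|\widetilde H-H|^2\le\frac{8p\,\|L\|^2}{m\lambda^2}\le\frac{Cd^2}{m\tau^2}.$$
Taking $m=\lceil C'd/(\gamma\tau)^2\rceil$, with $C'$ large, gives $|\widetilde H-H|\le\gamma\sqrt p/2$.

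There are at most $n^m$ possible supports. For each, the count in (i) covers the resulting matrices of norm at most $3\sqrt p$ by $e^{O(m\log p)}$ unit balls. Since $m\log(nd)=o(d^2)$, Lemma 8 applies. ∎

**Proof of (iii).** Discard the indices with $\mu_i=0$, and put $\Upsilon=\lambda\Lambda^{-1}$ and $G=G_Y$. Then $w(y)=(G+\Upsilon)^{-1}\mathbf k_Y(y)$. We use the representation of ridge regression as an average of interpolants [17]. Differentiating
$$\det(G+\Upsilon)=\sum_S\det G_{SS}\prod_{i\notin S}\Upsilon_{ii}$$
with respect to $G$ gives
$$(G+\Upsilon)^{-1}=\sum_S\pi_S\,G_{SS}^{-1},\qquad \pi_S=\frac{\det G_{SS}\prod_{i\notin S}\Upsilon_{ii}}{\det(G+\Upsilon)},$$
where each inverse is padded with zeros. The numbers $\pi_S$ form a probability distribution on subsets $S$. Multiplying by $G$ and taking traces yields
$$\sum_S\pi_S\,\#S=\mathrm{Tr}\,G(G+\Upsilon)^{-1}\le\frac{\sum_i\mu_i}{\lambda}\le\frac1{\lambda_0}.$$

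Consequently $H=\sum_S\pi_SH_S$, where $H_S=2\mathbf V_S^TG_{SS}^{-1}\mathbf L_S$. The matrices $\mathbf V_S$ and $\mathbf L_S$ have rows $V_i^T$ and $\psi(Y_i)^TL$ for $i\in S$. Thus $H_S$ does not depend on $(\mu,\lambda)$.

In model (6), the argument for (8) also gives $G_Y\succeq cI$ with probability tending to one. Condition on such observations. The $V_i$ remain independent standard Gaussian vectors, so $\mathrm{Tr}\,H_S$ is centered Gaussian. By (16), its variance satisfies
$$4|G_{SS}^{-1}\mathbf L_S|^2\le\frac4c\,\mathrm{Tr}(\mathbf L_S^TG_{SS}^{-1}\mathbf L_S)\le\frac4c|L|^2=O(1).$$

There are at most $d^{Ks}$ subsets of size $s$. A union bound shows that, with probability tending to one, $|\mathrm{Tr}\,H_S|\le C\sqrt{\#S\,\log d}$ for all $S$. By Jensen's inequality, uniformly over admissible $(\mu,\lambda)$,
$$|\mathrm{Tr}\,H|\le C\sqrt{\log d/\lambda_0}=o(d).$$
Since $|H-I|^2\ge p-2\,\mathrm{Tr}\,H$, the claim follows from (15). ∎
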